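# From Loops of Gradient Flow to the Regret of Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Gradient Descent (OGD) has $O(\sqrt T)$ regret on convex losses when the model is linear in its parameters. The guarantee is known to survive for some nonlinear models, mainly those equivalent to mirror descent, but an exact condition has been missing. We show that the condition is the existence of a potential function solving a first-order equation. A potential gives $O(\sqrt T)$ regret on bounded runs. Without one, gradient flow has a closed path of positive regret, and repeating this path forces $\Omega(T)$ regret at the usual step sizes. For projected OGD on models without conservation laws, we prove a complete dichotomy: the regret is either $O(\sqrt T)$, or it is $\Omega(T)$ for every bounded step size schedule. It follows that equivalence to mirror descent is necessary for invertible parameterizations, although it is not necessary for over-parameterized ones. Finally, we decide the condition for fully connected networks of any width and depth with activations such as tanh and GELU, and for ReLU networks under a condition on the activation pattern. From almost every initialization, OGD competes only with the linear predictors supplied by a skip connection, even on a fixed finite set of inputs.

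## 1 Introduction

Online Gradient Descent (OGD) learns from arbitrary sequences of convex losses (Zinkevich, 2003). In most applications, the loss is convex in the prediction, but the prediction is nonlinear in the parameters being updated. Three kinds of guarantees are known in this setting.

The first comes from mirror descent. Amid and Warmuth (2020) showed that gradient flow on certain reparameterized models is a mirror flow, and Li et al. (2022) extended this to commuting parameterizations. Ghai et al. (2022) turned the equivalence into an $O(T^{2/3})$ regret bound for OGD. Barakat et al. (2026) improved the bound to $O(\sqrt T)$ under a Hessian compatibility condition. They also gave one incompatible reparameterization on which OGD has linear regret. The second kind of guarantee is due to Shamir (2018), who showed that a residual network with a trainable output scale competes with linear predictors. The third applies to networks that stay close to their linearization (Cao and Gu, 2019; Chen et al., 2021). It gives vanishing average regret only when the width grows with the horizon.

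These results leave open the question of *which models have the no-regret property*. Does every violation of Hessian compatibility cause linear regret, whatever the step sizes? What replaces that condition when there are more parameters than outputs? Can a sufficiently wide network of fixed size have sublinear regret?

We answer these questions with a converse Lyapunov theorem. We define a potential by integrating regret along gradient flow, and show that it is well defined and smooth unless some closed path has nonzero regret. The construction is that of storage functions for dissipative systems (Willems, 1972), which Cheung and Piliouras (2021) connected to regret. For a fixed objective, Kale et al. (2022) construct potentials by integration along gradient flow and use them to analyze discrete algorithms without comparing trajectories. Our upper bound is the online form of their calculation. Most of our work goes into the lower bound, and into deciding whether a given architecture has a potential.

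Our contributions are as follows:

- We prove that a smooth potential exists exactly when all closed paths of gradient flow have zero regret, and we give a local test in terms of Lie brackets.
- We show that a potential gives $O(\sqrt T)$ regret on bounded runs. Its absence gives a lower bound for every step size schedule, and this bound is linear for step sizes of order $1/\sqrt t$ or smaller.
- For projected OGD without conservation laws, we show that nothing lies between $O(\sqrt T)$ and $\Omega(T)$. In particular, every Hessian incompatible reparameterization has linear regret under every bounded schedule.
- For fully connected networks of any width and depth, we identify the comparators that have a potential. They are exactly the linear predictors on the features of the skip connection.

Informally, gradient descent has no regret only when its parameters keep a record of the regret already incurred.

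## 2 Setup

A model is a smooth ($C^\infty$) map $G:\Omega\to\mathbb R^d$ on an open set $\Omega\subseteq\mathbb R^D$. For example, $G_i(w)$ may be the output of a network on the $i$-th of $d$ inputs. We write $X_i=\nabla G_i$, and $X_g=\sum_i g_iX_i$ for $g\in\mathbb R^d$.

**Online Gradient Descent (OGD).** In round $t$, the learner predicts $G(w_t)$ and receives a convex $1$-Lipschitz loss $\ell_t$. It takes $g_t\in\partial\ell_t(G(w_t))$ and updates
$$w_{t+1}=w_t-\eta_tX_{g_t}(w_t).$$
Projected OGD follows this step with the Euclidean projection $\Pi$ onto a convex set $\mathcal W$. A *schedule* is a sequence of positive step sizes $\eta_1,\dots,\eta_T$ fixed in advance, which may depend on $T$. The regret against a comparator $u\in\mathbb R^d$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(\ell_t(G(w_t))-\ell_t(u)\big)\le\sum_{t=1}^T\langle g_t,G(w_t)-u\rangle, \tag{1}$$
with equality for linear losses.

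**Gradient Flow (GF).** A *path* is a solution of
$$\dot\gamma(s)=-X_{g(s)}(\gamma(s))$$
that stays in $\Omega$ during a finite time interval. The *control* $g(s)\in\{0,\pm e_1,\dots,\pm e_d\}$ is piecewise constant with finitely many pieces. The regret of the path is
$$R_u(\gamma)=\int\langle g(s),G(\gamma(s))-u\rangle\,ds.$$
A *loop* is a path that ends where it starts. Reversing time and negating the control retraces a path and negates its regret.

**Additional notation.** We write $X\Phi=\langle X,\nabla\Phi\rangle$ for the derivative of a function along a vector field, and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket. Let $\mathcal L$ be the real linear span of the $X_i$ and their iterated brackets. Let $\mathcal L'$ be the span of the brackets of length at least two. Their values at $w$ form the subspaces $\mathcal L'(w)\subseteq\mathcal L(w)\subseteq\mathbb R^D$. The outer normal cone of $\mathcal W$ at $w$ is $N_{\mathcal W}(w)$. Constants may depend on the model, the comparator and the initial point, but never on $T$ or the schedule.

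## 3 Loops, Potentials and Geometry

GF often conserves some functions of the parameters regardless of the losses. These conservation laws are determined by $\mathcal L$ (Marcotte et al., 2023). We work on a region where all of them can be listed.

**Assumption 1.** There is a smooth submersion $h:\Omega\to\mathbb R^k$, with $k\ge0$, whose level sets are connected and for which $\mathcal L(w)=\ker Dh(w)$ at every $w\in\Omega$.

We call the level sets of $h$ *leaves*. Every path stays in one leaf. The case $k=0$ means that $\Omega$ is connected and $\mathcal L(w)=\mathbb R^D$ everywhere. By the Frobenius theorem, Assumption 1 holds on arbitrarily small neighborhoods of any point near which $\dim\mathcal L(w)$ is constant. For an analytic model, almost every point has this property.

**Definition 1 (Potentials).** A *potential for $u$*, on $\Omega$ or on a leaf, is a smooth function $\Phi$ on that set such that
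$$X_i\Phi=G_i-u_i\qquad\text{for } i=1,\dots,d. \tag{2}$$

If $\Phi$ is a potential, a path from $w$ to $w'$ has regret $\Phi(w)-\Phi(w')$. Every loop therefore has zero regret. Our first result is the converse.

**Theorem 1 (From loops to potentials).** *Suppose Assumption 1 holds, and fix $u\in\mathbb R^d$.*

*(a) A leaf carries a potential for $u$ if and only if every loop in it has zero regret against $u$.*

*(b) If every leaf carries a potential for $u$, then there is a potential for $u$ on $\Omega$.*

Part (b) matters because discrete steps move between leaves. The smoothness needed to analyze these steps is part of the conclusion.

### 3.1 A Local Test

Let $J=DG$, and suppose $JJ^\top=(\nabla^2R(G))^{-1}$ for a convex function $R$. Then GF is a mirror flow, and the Bregman divergence $D_R(u,G(w))$ is a potential. In general, a potential may depend on the parameters through more than the prediction.

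To decide whether (2) has a solution, add a coordinate $z$ and define
$$\widehat X_i=X_i+(G_i-u_i)\,\partial_z.$$
Let $\widehat{\mathcal L}_u(w)\subseteq\mathbb R^D\times\mathbb R$ be the span of the values of these fields and their iterated brackets. It does not depend on $z$.

**Proposition 1.** *Suppose Assumption 1 holds. If the leaf of $w$ carries a potential for $u$, then $(0,1)\notin\widehat{\mathcal L}_u(w)$. Conversely, if $(0,1)\notin\widehat{\mathcal L}_u(w')$ for all $w'$ near $w$, then a potential for $u$ exists on a neighborhood of $w$.*

## 4 Online Gradient Descent with and without Projection

We call a potential *outward* on a compact convex set $\mathcal W$ with nonempty interior if its gradient extends from the interior to a Lipschitz field on $\mathcal W$ and
$$\langle\nabla\Phi(w),n\rangle\ge0\qquad\text{for all } w\in\partial\mathcal W,\ n\in N_{\mathcal W}(w). \tag{3}$$

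**Theorem 2 (Regret upper bound).** *Let $\Phi$ be a potential for $u$. With constant step size $\eta$,*
$$\mathrm{Reg}_T(u)\le C\,(1/\eta+\eta T)$$
*in each of the following cases:*

*(a) $\Phi$ is defined on $\Omega$, and the iterates of OGD stay in a fixed compact set $K\subset\Omega$;*

*(b) $\Phi$ is outward on $\mathcal W\subset\Omega$, and the algorithm is projected OGD on $\mathcal W$.*

Before stating the lower bound, we describe its idea. If there is no potential, some loop has positive regret, and the adversary would like to repeat it. Circulation around closed curves is also the obstruction in the example of Barakat et al. (2026), and in the work of Soleymani et al. (2026) on regret against nonlinear deviations.

Two difficulties arise in our setting. First, discretization errors accumulate over many repetitions, and the adversary controls only $d$ of the $D$ directions. We correct the errors within a leaf using brackets, and bound the errors across leaves by $\sum_t\eta_t^2$. Second, an irregular schedule could spend most of its rounds on the unprofitable part of the loop. Starting the loop after a random delay makes the position on the loop uniform in each round.

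**Theorem 3 (Regret lower bound).** *Suppose Assumption 1 holds, $u\ne G(w_1)$, and the leaf of $w_1$ carries no potential for $u$. Then there are $c>0$ and a compact set $K\subset\Omega$ with the following property. For every $T$ and every schedule, some sequence of linear losses keeps all iterates of OGD in $K$ and gives*
$$\mathrm{Reg}_T(u)\ge\frac{cT}{1+\Lambda},\qquad \Lambda=\Big(\sum_{t>T/2}\eta_t^2\Big)^{1/2}. \tag{4}$$
*If $h$ is affine, and in particular if $k=0$, then $\Lambda$ can be replaced by $\max_{t>T/2}\eta_t$.*

Each loss in the proof depends on a single output. It can equally be taken to be a scaled absolute loss on one example with a bounded label. The bound (4) is linear when $\eta_t=O(1/\sqrt t)$. It also rules out $O(\sqrt T)$ regret whenever the step sizes in the second half tend to zero.

Theorems 1–3 give a dichotomy at $\eta=1/\sqrt T$. Either all runs in a compact set have regret $O(\sqrt T)$, or there is an initial point from which bounded runs have regret $\Omega(T)$. When there are no conservation laws, we can also account for projections and for all bounded schedules.

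**Theorem 4 (Dichotomy for projected OGD).** *Let $\mathcal W\subset\Omega$ be compact and convex, and suppose $\mathcal L(w)=\mathbb R^D$ for all $w\in\mathcal W$. Let $w_1\in\operatorname{int}\mathcal W$ and $u\neq G(w_1)$.*

*(a) If there is an outward potential for $u$, then projected OGD with $\eta=1/\sqrt T$ has $\mathrm{Reg}_T(u)\le C\sqrt T$ on every loss sequence.*

*(b) Otherwise, for every $T$ and every schedule with $\eta_t\le1$, some loss sequence gives $\mathrm{Reg}_T(u)\ge cT$.*

The comparator $G(w_1)$ has to be excluded, since a learner that barely moves competes with it.

## 5 Examples: From Architectures to Regret

### 5.1 Invertible reparameterizations

We start with the setting of Ghai et al. (2022) and Barakat et al. (2026). Let $D=d$, let $G$ be a diffeomorphism on a neighborhood of $\mathcal W$, and suppose $\mathcal X=G(\mathcal W)$ is convex. Define $H(x)=(JJ^\top)^{-1}$, evaluated at $G^{-1}(x)$.

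**Corollary 1.** *Let $w_1\in\operatorname{int}\mathcal W$. If $H$ is a Hessian on $\operatorname{int}\mathcal X$, then projected OGD with $\eta=1/\sqrt T$ has regret $O(\sqrt T)$, uniformly over $u\in\mathcal X$. Otherwise there is a $u\in\mathcal X$ against which every schedule with $\eta_t\le1$ has worst-case regret $\Omega(T)$.*

The first statement recovers the rate of Barakat et al. The second shows that their condition is necessary for every reparameterization, and that tuning the schedule cannot replace it.

### 5.2 Softmax

Let $G_i(w)=e^{w_i}/\sum_je^{w_j}$, so that OGD is gradient descent on the logits of a distribution over $d$ experts.

**Corollary 2.** *Let $d\ge3$. For every $w_1$, every distribution $u\neq G(w_1)$, and every schedule with $\eta_t\le1$, OGD has worst-case regret $\Omega(T)$ against $u$.*

The iterates in this lower bound stay in a compact set. The failure is therefore not caused by saturation of the softmax.

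### 5.3 Neural networks

Consider a network of depth $L\ge2$ and width $m\geq1$,
$$f(x)=a^\top\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),$$
where $W_1\in\mathbb R^{m\times n}$, the other matrices are $m\times m$, and $a\in\mathbb R^m$. Fix inputs $x_1,\dots,x_d$ and feature vectors $\varphi_1,\dots,\varphi_d$. The model is
$$G_i(w)=f(x_i)+\langle\theta,\varphi_i\rangle,\qquad w=(a,W_1,\dots,W_{L-1},\theta).$$
Taking $\varphi_i=x_i$ gives a skip connection, $\varphi_i=1$ gives an output bias, and $\varphi_i=0$ gives the plain network. A first-layer bias can be included in the inputs. Let
$$\mathcal U=\{(\langle\theta^*,\varphi_i\rangle)_{i\le d}:\theta^*\text{ arbitrary}\}$$
be the space of linear predictors on the fixed features.

**Assumption 2.** One of the following holds.

(a) The activation $\sigma$ is real analytic on $\mathbb R$ with $\sigma(0)=0$ and $\sigma'(0)\ne0$. The inputs span at least two dimensions, and $\Omega$ is the whole parameter space.

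(b) The activation is ReLU, and all pre-activations on the inputs have fixed nonzero signs on $\Omega$. The units of each hidden layer can be numbered so that, for every $j\le m$, the inputs that activate unit $j$ in all hidden layers span at least two dimensions.

Case (a) includes tanh, GELU, SiLU and deep linear networks.

**Theorem 5.** *Suppose Assumption 2 holds.*

*(a) If $u_i=\langle\theta^*,\varphi_i\rangle$ for all $i$, then $\Phi=\frac12\|a\|^2+\frac12\|\theta-\theta^*\|^2$ is a potential for $u$.*

*(b) For almost every $w_1\in\Omega$, the lower bound (4) holds for every $u\notin\mathcal U$ with $u\ne G(w_1)$. The iterates can be kept in any prescribed neighborhood of $w_1$.*

Part (a) is the mechanism behind the guarantee of Shamir (2018). The potential is outward on any product of compact convex sets in $\Omega$ whose $a$-factor contains $0$ and whose $\theta$-factor contains $\theta^*$. Part (b) shows that this guarantee extends to no comparator outside $\mathcal U$, with the possible exception of the initial prediction. In particular, at step size $1/\sqrt T$, a plain network has linear regret against every predictor other than $0$ and $G(w_1)$. This holds even with two inputs and an arbitrarily large fixed width.

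Computing the brackets of a deep network directly appears infeasible. We instead use analyticity to move the question to a degenerate critical point, where a sign symmetry of the output layer settles it. The result is the following lemma, in which gradients and brackets involve only the network parameters.

**Lemma 1.** *Suppose Assumption 2 holds, and let $\xi_i=\nabla f(x_i)$. At almost every parameter value, each $\xi_i$ lies in the span of the iterated brackets of $\xi_1,\dots,\xi_d$ of length at least two.*

**Remark 1 (No regret without mirror descent).** Take $\varphi_i=e_i$, so that every comparator has a potential. Under a mirror flow, the prediction is determined by the cumulative gradient $\int g\,ds$, which here is minus the displacement of $\theta$. The map $\theta$ is a submersion on each leaf. By Lemma 1, at a generic point the vector $(\xi_i,0)$ is tangent to a level set of $\theta$ within the leaf. Along this vector, $G_i$ has derivative $\|\xi_i\|^2$, which is positive for some $i$. Any two points of a leaf are joined by a path (Lemma 2), so two paths with the same cumulative gradient can end at different predictions. The flow is therefore not a mirror flow.

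## 6 Conclusion

We showed that the no-regret property of gradient descent is governed by the potential equation (2), and we decided this equation for invertible models, softmax and fully connected networks. We close with an extension and the limits of our results.

- The proofs of Theorems 1–4 never use that $X_i$ is the gradient of $G_i$. They apply to every smooth update that is linear in the loss gradient, including gradient descent with a parameter-dependent preconditioner.
- With nonlinear conservation laws and a constant step size $\eta\gg1/\sqrt T$, our lower bound is $\Omega(\sqrt T/\eta)$ and not $\Omega(T)$. Such steps can carry the iterates to distant leaves. We also do not treat step sizes that adapt to the losses.
- The constant in Theorem 5(b) is not explicit. The known upper bounds for wide networks force it to vanish as the width grows, and its rate of decay remains open.

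## A Preliminaries

For a word $I=(i_1,\dots,i_N)$ and $\tau\in\mathbb R^N$, let $F_I(\tau;p)$ be the endpoint of the path that starts at $p$ and follows $-X_{i_1},\dots,-X_{i_N}$ for the signed times $\tau_1,\dots,\tau_N$. The endpoint and the regret of this path are smooth functions of $(\tau,p)$ wherever the path is defined.

The first lemma is a form of the Chow–Rashevskii theorem. Its proof follows Krener (1974).

**Lemma 2 (Reachability).** *Suppose Assumption 1 holds. Let $\mathcal M$ be a leaf, $p\in\mathcal M$ and $\varepsilon>0$. There are $I$ and $\tau^*$ with $\|\tau^*\|_1<\varepsilon$ and $F_I(\tau^*;p)=p$, such that $F_I(\cdot\,;p)$ is a submersion into $\mathcal M$ at $\tau^*$. Consequently:*

*(a) every point of $\mathcal M$ near $p$ is joined to $p$ by a path of duration less than $\varepsilon$ with at most $|I|$ pieces;*

*(b) any two points of $\mathcal M$ are joined by a path.*

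**Proof.** Among all $I$ and $\tau$ with $\|\tau\|_1<\varepsilon/2$, choose a pair at which $F_I(\cdot\,;p)$ has maximal rank. The rank is constant near $\tau$, so a small neighborhood of $\tau$ is mapped onto a submanifold of $\mathcal M$. Every $X_i$ is tangent to this submanifold, since otherwise appending the letter $i$ with time zero would increase the rank. All of $\mathcal L$ is then tangent to it, so the rank is $\dim\mathcal M$. Appending the reversed word with negated times returns to $p$ and preserves this rank.

Part (a) follows because submersions are open. By (a), the classes of points joined by paths are open in the connected set $\mathcal M$, which gives (b). ∎

Now let the $X_i$ be bounded and Lipschitz on $\mathbb R^D$, and let $\mathcal W$ be closed and convex. For every control and every starting point in $\mathcal W$, there is a unique Lipschitz curve $\zeta$ in $\mathcal W$ such that, almost everywhere,
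$$\dot\zeta=-X_g(\zeta)-\nu,\qquad \nu\in N_{\mathcal W}(\zeta),\qquad\|\nu\|\le\|X_g(\zeta)\|$$
(Brézis, 1973). We call $\zeta$ a *projected path*, and define its regret as before. Ordinary paths are the case $\mathcal W=\mathbb R^D$.

**Lemma 3 (Tracking).** *Let $\zeta$ be a projected path on $[\alpha,\alpha+S]$ with at most $N$ pieces, continued afterwards with zero control. Let $(s_t)$ be increasing, with $\delta_t=s_{t+1}-s_t\le\delta\le1$ and $s_{t_0}\in[\alpha,\alpha+\delta]$. Let $w_{t_0}\in\mathcal W$, and suppose*
$$w_{t+1}=\Pi\big(w_t-\delta_tX_{g(s_t)}(w_t)\big)$$
*for all $t\ge t_0$ with $s_t<\alpha+S$. Then all the resulting iterates satisfy*
$$\|w_t-\zeta(s_t)\|\le C\big(\|w_{t_0}-\zeta(\alpha)\|+\sqrt\delta\big),$$
*where $C$ depends only on $S$, $N$ and the fields.*

**Proof.** Write $w_{t+1}=w_t-\delta_tX_{g(s_t)}(w_t)-n_t$. Then $n_t\in N_{\mathcal W}(w_{t+1})$ and $\|n_t\|\le C\delta_t$. Let $w(s)\in\mathcal W$ be the linear interpolation of the iterates, and let $e=w-\zeta$. On $[s_t,s_{t+1}]$, the normal cone conditions give $\langle e,\nu\rangle\le0$ and
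$$-\langle e,n_t\rangle/\delta_t\le\langle w_{t+1}-w(s),n_t\rangle/\delta_t\le C\delta.$$
Since the fields are bounded and Lipschitz, it follows that
$$\tfrac{d}{ds}\|e\|^2\le C\|e\|^2+C\delta+C\,\mathbf 1\{g(s)\ne g(s_t)\}.$$
The indicator is nonzero for a total time of at most $(N+1)\delta$. Also $\|e(s_{t_0})\|\le\|w_{t_0}-\zeta(\alpha)\|+C\delta$. Gronwall's inequality finishes the proof. ∎

## B Proofs from Section 3

**Proof of Theorem 1.** (a) We have already seen that a potential forces zero regret on loops. For the converse, fix a base point $b$ in the leaf $\mathcal M$, and define
$$\Phi(w)=R_u(\text{a path from } w \text{ to } b).$$
Such a path exists by Lemma 2(b). Two choices give the same value, because the first followed by the reverse of the second is a loop.

To prove smoothness at $w$, take a path from $b$ to $w$ and append the loop given by Lemma 2 at $w$. This gives $I$ and $\tau^*$ such that $F_I(\tau^*;b)=w$ and $F_I(\cdot\,;b)$ is a submersion into $\mathcal M$ at $\tau^*$. The function $\Phi(F_I(\tau;b))$ is minus the regret of the corresponding path, so it is smooth in $\tau$. Hence $\Phi$ is smooth near $w$.

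Finally, if $\gamma$ follows $-X_i$ from $w$, then
$$\Phi(w)-\Phi(\gamma(s))=\int_0^s\big(G_i(\gamma(s'))-u_i\big)\,ds'.$$
Differentiating at $s=0$ gives (2).

(b) Cover the open set $h(\Omega)$ by open sets $O_\alpha$ on which $h$ has smooth sections $b_\alpha$. On $h^{-1}(O_\alpha)$, define $\Phi_\alpha(w)$ as in (a), with base point $b_\alpha(h(w))$. With $I$ and $\tau^*$ chosen as above, the map $(\tau,y)\mapsto F_I(\tau;b_\alpha(y))$ is a submersion into $\Omega$ at $(\tau^*,h(w))$. Indeed, the $\tau$-derivatives span the tangent space of the leaf, and the composition with $h$ equals $y$. So $\Phi_\alpha$ is smooth.

Let $(\pi_\alpha)$ be a locally finite partition of unity subordinate to the cover. Since $X_i(\pi_\alpha\circ h)=0$, the function $\sum_\alpha(\pi_\alpha\circ h)\Phi_\alpha$ satisfies (2) on $\Omega$. ∎

**Proof of Proposition 1.** If $\Phi$ is a potential on the leaf $\mathcal M$, the fields $\widehat X_i$ annihilate $z-\Phi$ on $\mathcal M\times\mathbb R$. So do all their brackets, whereas the vector $(0,1)$ does not.

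Under the converse hypothesis, $\widehat{\mathcal L}_u(w')$ projects isomorphically onto $\mathcal L(w')$. It is therefore an involutive distribution of constant rank that does not contain $\partial_z$. The Frobenius theorem gives a first integral near $(w,0)$ with nonzero $z$-derivative. Its level set through $(w,0)$ is a graph $z=\Phi(w')$. Tangency of the $\widehat X_i$ to this graph is (2). ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 2

(a) Multiply $\Phi$ by a smooth cutoff that equals one near $K$. The result has a bounded Hessian on $\mathbb R^D$. Taylor's theorem and (2) give
$$\Phi(w_{t+1})\le\Phi(w_t)-\eta\langle g_t,G(w_t)-u\rangle+C\eta^2. \tag{5}$$
Sum over $t$, divide by $\eta$, and use (1).

(b) Write $w_{t+1}-w_t=-\eta X_{g_t}(w_t)-n_t$ with $n_t\in N_{\mathcal W}(w_{t+1})$. We have $\|w_{t+1}-w_t\|\le C\eta$, so
$$\Phi(w_{t+1})-\Phi(w_t)\le\langle\nabla\Phi(w_{t+1}),w_{t+1}-w_t\rangle+C\eta^2\le-\eta\langle\nabla\Phi(w_{t+1}),X_{g_t}(w_t)\rangle+C\eta^2,$$
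where the second inequality uses (3). Replacing $\nabla\Phi(w_{t+1})$ by $\nabla\Phi(w_t)$ costs $O(\eta^2)$. This gives (5) again. ∎

### C.2 Proof of Theorem 3

**Part 1: Setup.** Let $p=w_1$ and let $\mathcal M$ be its leaf. By Theorem 1, some loop in $\mathcal M$ has nonzero regret. Travel from $p$ to this loop, traverse it in the direction of positive regret, and retrace the way back. This gives a loop $\gamma$ at $p$ with duration $S$ and regret $\rho>0$.

Let $K\subset\Omega$ be a compact neighborhood of $\gamma$, and let $Q=\max_K\|G-u\|$. Cut off the fields outside a neighborhood of $K$ so that Lemma 3 applies. We will show that the iterates stay in $K$, so the cutoff has no effect.

Choose $\varepsilon>0$ such that $Q\varepsilon\le\rho/4$, and such that all paths of duration at most $\varepsilon$ ending at $p$ lie in a fixed closed ball inside $\operatorname{int}K$. By Lemma 2(a), there is $r_0>0$ such that every $q\in\mathcal M$ with $\|q-p\|\le r_0$ has a *return path* to $p$. These paths have duration at most $\varepsilon$ and a bounded number of pieces. Pad them with zero control to have duration $\varepsilon$, and put $P=S+\varepsilon$.

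Let $\delta\in(0,1]$ be a small constant, fixed below. The losses are zero for $t\le T/2$. For $t>T/2$, define
$$\lambda=\frac{\delta}{1+\Lambda},\qquad\delta_t=\lambda\eta_t,\qquad s_t=\sum_{T/2<j<t}\delta_j.$$
Then $\delta_t\le\delta$. If $\Lambda$ is as in (4), we also have $\sum_t\delta_t^2\le\delta^2$.

Fix a delay $\omega\in[0,P)$, and define a control $g$ as follows. It is zero before time $\omega$, and then runs in periods of length $P$. During the first $S$ time units of a period, it is the control of $\gamma$. During the last $\varepsilon$ time units, it is the control of a return path chosen in Part 2. The loss in round $t>T/2$ is $\ell_t(x)=\lambda\langle g(s_t),x\rangle$, so that
$$w_{t+1}=w_t-\delta_tX_{g(s_t)}(w_t).$$

**Part 2: The iterates follow the loop.** Since $X_ih=0$, Taylor's theorem applied to a cutoff of $h$ gives
$$\|h(w_t)-h(p)\|\le C\sum_j\delta_j^2\le C\delta^2 \tag{6}$$
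as long as the iterates stay in $K$. If $h$ is affine, the left side is zero and no bound on $\sum_j\delta_j^2$ is needed.

We claim that, for a suitable constant $C_1$ and all small $\delta$, the first iterate of every period is within $C_1\sqrt\delta$ of $p$. This holds for the first period, where that iterate equals $p$.

Suppose it holds for a given period. By Lemma 3, the iterates follow $\gamma$ within distance $C(C_1+1)\sqrt\delta$. For small $\delta$ they stay in $K$, and the first iterate $w$ of the return segment is as close to $p$ as we wish. Since $h$ is a submersion at $p$, inequality (6) gives a point $q\in\mathcal M$ with $\|q-w\|\le C\delta^2$. For small $\delta$ we have $\|q-p\|\le r_0$, and we use the return path of $q$.

By Lemma 3 again, the iterates stay in $K$, and the next period starts within $C(C\delta^2+\sqrt\delta)$ of $p$. The constants in this last bound do not depend on $C_1$. We can therefore fix $C_1$ first and $\delta$ afterwards, which proves the claim.

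**Part 3: Regret.** Consider a round with $s_t\ge P$, and let $\psi=(s_t-\omega)\bmod P$. Write $g_\gamma$ for the control of $\gamma$. By Part 2, the regret in this round, divided by $\lambda$, is at least
$$\begin{cases}\langle g_\gamma(\psi),G(\gamma(\psi))-u\rangle-C\sqrt\delta&\text{if }\psi<S,\\-Q&\text{otherwise.}\end{cases}$$
If $\omega$ is uniform on $[0,P)$, so is $\psi$. For small $\delta$, the average of this lower bound over $\omega$ is at least
$$\frac{\rho-CS\sqrt\delta-Q\varepsilon}{P}\ge\frac{\rho}{2P}=:\kappa.$$
Let $T'=\lceil T/2\rceil$, and let $T_0$ be the number of rounds $t>T/2$ with $s_t<P$. Each of these rounds has regret at least $-\lambda Q$. Hence some delay $\omega$ gives
$$\mathrm{Reg}_T(u)\ge\lambda\big(\kappa T'-(\kappa+Q)T_0\big).$$
Put $\beta=\kappa/(2(\kappa+Q))$. If $T_0\le\beta T'$, the regret is at least $\lambda\kappa T'/2$, which proves (4).

If $T_0>\beta T'$, we use different losses. Choose $e\in\{\pm e_i\}$ with $v=\langle e,G(p)-u\rangle>0$. Choose a ball around $p$ inside $K$ on which $\langle e,G-u\rangle\ge v/2$. In the $T_0$ rounds above, use the loss $\lambda c_0\langle e,x\rangle$, and use zero losses in all other rounds. The $\delta_t$ in these rounds sum to at most $P+1$. For a small constant $c_0\in(0,1]$, the iterates therefore stay in the ball. The regret is at least $\lambda c_0v\beta T'/2$, which again proves (4). ∎

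### C.3 Proof of Theorem 4

Part (a) is Theorem 2(b). For part (b), first suppose that there is no potential on $\operatorname{int}\mathcal W$. Apply Theorem 3 on this set with $k=0$. The iterates stay in a compact subset of the interior, so the projection is never active, and the claim follows.

Now suppose that $\Phi$ is a potential on $\operatorname{int}\mathcal W$.

**Part 1: The gradient extends to the boundary.** By compactness, there are finitely many fields $Y_\alpha+b_\alpha\partial_z$ in the Lie algebra of the $\widehat X_i$ such that the $Y_\alpha$ span $\mathbb R^D$ at every point of $\mathcal W$. As in Proposition 1, $Y_\alpha\Phi=b_\alpha$. Thus $\nabla\Phi$ agrees on the interior with
$$V=\Big(\sum_\alpha Y_\alpha Y_\alpha^\top\Big)^{-1}\sum_\alpha b_\alpha Y_\alpha,$$
which is smooth near $\mathcal W$. Since $\Phi$ is not outward, it is condition (3) that fails.

Each normal cone of $\mathcal W$ is the closed convex cone generated by limits of normals at boundary points with a unique unit normal. This is Theorem 25.6 of Rockafellar (1970), applied to the gauge of $\mathcal W$. So (3) fails at some point $b$ with a unique unit normal. The normal cone map has a closed graph, and hence there are a ball $B$ around $b$ and $c_1>0$ such that
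$$\langle V(w),n\rangle\le-c_1\|n\|\qquad\text{for all } w\in B\cap\mathcal W,\ n\in N_{\mathcal W}(w). \tag{7}$$
Shrink $B$ so that its closure lies in $\Omega$ and $\mathcal L(w)=\mathbb R^D$ on it. Cut off the fields away from $\mathcal W\cup B$.

**Part 2: A projected loop with positive regret.** Apply Lemma 2 on the open ball concentric with $B$ and of half its radius. It gives an ordinary path in that ball from a point $q\in\operatorname{int}\mathcal W$ to a point outside $\mathcal W$. For small $\mu>0$, stop this path when its distance to $\mathcal W$ first equals $\mu$, and then retrace it. Call the resulting loop $\gamma_\mu$. Its duration is bounded independently of $\mu$.

Let $\zeta$ be the projected path from $q$ with the same control. Since $\gamma_\mu$ stays within $\mu$ of $\mathcal W$, we have $\langle\nu,\gamma_\mu-\zeta\rangle\le\mu\|\nu\|$. Therefore
$$\tfrac{d}{ds}\|\zeta-\gamma_\mu\|^2\le C\|\zeta-\gamma_\mu\|^2+C\mu,$$
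and $\|\zeta-\gamma_\mu\|\le C\sqrt\mu$. Fix $\mu$ so small that $\zeta$ stays in $B$ and ends in $\operatorname{int}\mathcal W$. We have $\int\|\nu\|\,ds>0$, since otherwise $\zeta$ would equal $\gamma_\mu$, which leaves $\mathcal W$.

Using Lemma 2 on $\operatorname{int}\mathcal W$, join $w_1$ to $q$, and join the endpoint of $\zeta$ to $w_1$. The result is a projected loop at $w_1$. Along it,
$$\tfrac{d}{ds}\Phi=-\langle g,G-u\rangle-\langle V,\nu\rangle.$$
By (7), its regret is $-\int\langle V,\nu\rangle\,ds\ge c_1\int\|\nu\|\,ds>0$.

**Part 3: Repetition.** Run the proof of Theorem 3 with this projected loop in place of $\gamma$, with $K=\mathcal W$, and with $\Lambda=\max_t\eta_t\le1$. Lemma 3 covers projected paths. The return paths lie in the interior, and (6) is not needed because every point near $w_1$ has a return path. The rest of the argument is unchanged and gives $\mathrm{Reg}_T(u)\ge cT$. ∎

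## D Proofs from Section 5

### D.1 Invertible reparameterizations

**Proof of Corollary 1.** The $X_i$ span $\mathbb R^d$, so Theorem 4 applies. Writing $\Phi=\phi\circ G$, equation (2) becomes
$$\nabla\phi(x)=H(x)(x-u).$$
If $H=\nabla^2R$, then $\phi(x)=\langle\nabla R(x),x-u\rangle-R(x)$ is a solution. In this case $-\nabla\Phi(w)=J^{-1}(u-x)$, where $x=G(w)$. This is the initial velocity of the curve $G^{-1}(x+s(u-x))$, which lies in $\mathcal W$. So (3) holds. The constant in Theorem 2(b) is uniform over $u\in\mathcal X$, because $\nabla\Phi$ is affine in $u$.

Conversely, suppose every $u\in\mathcal X\setminus\{G(w_1)\}$ has a potential. Taking differences and linear combinations shows that $H(x)v$ is a gradient for every $v\in\mathbb R^d$. So $H$ is the Jacobian of a map on the convex set $\operatorname{int}\mathcal X$. Since $H$ is symmetric, that map is itself a gradient, and $H$ is a Hessian. Thus, if $H$ is not a Hessian, some such $u$ has no potential, and Theorem 4(b) applies. ∎

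### D.2 Softmax

**Proof of Corollary 2.** The Jacobian $J=\operatorname{diag}(G)-GG^\top$ has kernel $\operatorname{span}(\mathbf 1)$. So Assumption 1 holds with the affine function $h(w)=\sum_iw_i$.

The vector $y$ with $y_i=-u_i/G_i$ satisfies $Jy=G-u$. A potential on a leaf must therefore satisfy, on that leaf,
$$d\Phi=-\sum_i\frac{u_i}{G_i}\,dw_i=Z\,dY,\qquad Z=\sum_ie^{w_i},\quad Y=\sum_iu_ie^{-w_i}.$$
This forces $dZ\wedge dY=0$ on the leaf. With $z_i=e^{w_i}$, it means that the vectors $(z_i)$, $(u_i/z_i)$ and $\mathbf 1$ are linearly dependent. Equivalently, $(z_i^2)$, $(u_i)$ and $(z_i)$ are linearly dependent.

This condition is invariant under scaling of $z$, so it would hold for all positive $z$. Renumber so that $u_1\ne0$. The minor on the first three coordinates is a polynomial in $z$ in which $z_2^2z_3$ has coefficient $\pm u_1$, so it does not vanish identically. Hence no leaf carries a potential, and Theorem 3 applies. ∎

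### D.3 Neural networks

**Proof of Lemma 1.** In this proof, $\mathcal L$ and $\mathcal L'$ refer to the fields $\xi_i$. In the ReLU case, each $f(x_i)$ agrees on $\Omega$ with the polynomial obtained by freezing the activation pattern, and we replace it by this polynomial. In both cases, the $\xi_i$ are then analytic on the whole parameter space.

In the analytic case, let $I_j=\{1,\dots,d\}$. In the ReLU case, let $I_j$ index the inputs that activate unit $j$ in every hidden layer. By Assumption 2, the space $V_j=\operatorname{span}\{x_i:i\in I_j\}$ has dimension at least two. Let $v_j$ denote the $j$-th row of $W_1$.

**Part 1: A critical point.** Let $p$ be the parameter with $a=0$ and $W_1=0$. If $L\ge3$, take $W_2=\operatorname{diag}(1,\dots,m)$ at $p$, and take all later matrices to be the identity. We use coordinates centered at $p$. The Taylor expansion there is
$$f(x_i)=\sum_{j:\,i\in I_j}c_j\,a_j\langle v_j,x_i\rangle+\text{terms of degree at least three},$$
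with all $c_j\ne0$. When $L\ge3$, $c_j$ is a fixed nonzero multiple of $j$, so the numbers $c_j^2$ are distinct.

Let $B_j(x)$ be the linear vector field that maps $(a_j,v_j)$ to $(\langle x,v_j\rangle,a_jx)$ and is zero in all other coordinates. Then $\xi_i(p)=0$, and the linear part of $\xi_i$ is the symmetric matrix
$$A_i=\sum_{j:\,i\in I_j}c_jB_j(x_i).$$

Let $\iota$ be the reflection $a\mapsto-a$. It fixes $p$ and negates $f$. So its action on vector fields, $\iota_*Y=\iota\circ Y\circ\iota$, satisfies $\iota_*\xi_i=-\xi_i$.

**Part 2: A linear functional on $\mathcal L$.** Suppose the lemma is false. Let $r=\max_w\dim\mathcal L'(w)$. Choose $Y_1,\dots,Y_r\in\mathcal L'$ that are independent at some point, and hence at almost every point. Since the lemma fails, some $(r+1)\times(r+1)$ minor $\Delta(Y)$ of the matrix $(Y_1,\dots,Y_r,Y)$ is not identically zero when $Y$ is one of the $\xi_i$. By maximality of $r$, it is identically zero for every $Y\in\mathcal L'$.

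By analyticity, some derivative $\partial^\alpha$ of this $\Delta(\xi_i)$ is nonzero at $p$. Define
$$\chi(Y)=\partial^\alpha\Delta(Y)(p).$$
Then $\chi$ is a nonzero linear functional on $\mathcal L$ that vanishes on $\mathcal L'$. The minor $\Delta(Y)$ is a combination of the components of $Y$ with analytic coefficients. So $\chi$ also vanishes on every field that vanishes at $p$ to order greater than $|\alpha|$.

The map $\iota_*$ preserves brackets, and $\mathcal L=\operatorname{span}(\xi_i)+\mathcal L'$. Therefore
$$\chi(\iota_*Y)=-\chi(Y)\qquad\text{for all } Y\in\mathcal L. \tag{8}$$

**Part 3: A polynomial field that commutes with the $A_i$.** Let $\mathcal L_k$ consist of the fields in $\mathcal L$ that vanish at $p$ to order at least $k$. We have $\mathcal L_1=\mathcal L$. By Part 2, there is a largest $k\geq1$ for which $\chi$ is nonzero on $\mathcal L_k$.

Let $\mathcal S$ be the space of degree-$k$ Taylor parts of the fields in $\mathcal L_k$. Since $\chi$ vanishes on $\mathcal L_{k+1}$, it induces a nonzero functional on $\mathcal S$, which we also call $\chi$. The space $\mathcal S$ is invariant under $\iota_*$, and (8) holds on it.

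If a field in $\mathcal L_k$ has degree-$k$ part $Y$, then its bracket with $\xi_i$ lies in $\mathcal L_k\cap\mathcal L'$ and has degree-$k$ part $[A_i,Y]$. So the operators $T_i=[A_i,\cdot\,]$ preserve $\mathcal S$, and $\chi$ vanishes on $T_i\mathcal S$.

View homogeneous fields of degree $k$ as tensors with $k$ symmetric input indices and one output index, with the Euclidean inner product. The operator $T_i$ is a signed sum of copies of the symmetric matrix $A_i$, each acting on one index. It is therefore self-adjoint, and
$$\mathcal S=\Big(\sum_iT_i\mathcal S\Big)\oplus\Big(\mathcal S\cap\bigcap_i\ker T_i\Big).$$
Consequently there is a field $Y\in\mathcal S$ with $\chi(Y)\neq0$ that commutes with every $A_i$.

**Part 4: The field $Y$ commutes with $B_j(x)$ for all $j$ and all $x\in V_j$.** If $L=2$, each $\xi_i$ is a direct sum of fields on the blocks $(a_j,v_j)$. The same is then true of every element of $\mathcal L$, and of $Y$. The equation $[A_i,Y]=0$ holds block by block, which gives the claim.

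If $L\ge3$, it suffices by the Jacobi identity to show that $B_j(x)$ lies in the Lie algebra generated by the $A_i$. Different blocks commute. A direct calculation within one block gives
$$[B_j(x),[B_j(x),B_j(y)]]=\|x\|^2B_j(y)-\langle x,y\rangle B_j(x).$$
Take $i,i'\in I_j$ with $x_i$ and $x_{i'}$ independent, and let $y$ be the component of $x_{i'}$ orthogonal to $x_i$. Applying $[A_i,\cdot\,]$ to $A_{i'}$ a total of $2N$ times, for $N\ge1$, gives
$$\sum_{l:\,i,i'\in I_l}c_l\,\big(c_l^2\|x_i\|^2\big)^NB_l(y).$$
The numbers $c_l^2$ are distinct and nonzero. Inverting a Vandermonde matrix shows that $B_j(y)$ is in the Lie algebra.

Exchanging $i$ and $i'$ gives a second vector, which together with $y$ spans the plane of $x_i$ and $x_{i'}$. So $B_j(x_i)$ is in the Lie algebra. Since $\dim V_j\ge2$, every nonzero $x_i$ with $i\in I_j$ has such a partner $i'$. The claim follows by linearity.

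**Part 5: The field $Y$ is fixed by the reflection.** Let $Z=Y-\iota_*Y$. Since $\iota_*B_j(x)=-B_j(x)$, the field $Z$ also commutes with $B_j(x)$ for all $x\in V_j$.

Consider a point $w$ with $a=0$. It is fixed by $\iota$, so only the $a$-components of $Z(w)$ can be nonzero. For each $j$, choose a nonzero $x\in V_j$ orthogonal to $v_j$, which is possible because $\dim V_j\ge2$. Then $B_j(x)w=0$. Evaluating $[B_j(x),Z]=0$ at $w$ gives $B_j(x)Z(w)=0$, so the $a_j$-component of $Z(w)$ is zero. Thus $Z$ vanishes on $\{a=0\}$.

The zero set of $Z$ is invariant under the flows of the $B_j(x)$ with $x\in V_j$. Choose vectors $y_j\in V_j$ and a point $w^\circ$ with $a=0$ and $\langle y_j,v_j\rangle\ne0$ for all $j$. The map
$$\mathbb R^m\times\{a=0\}\ni(\tau,w)\longmapsto\exp\Big(\sum_j\tau_jB_j(y_j)\Big)w$$
is a submersion at $(0,w^\circ)$, because its $\tau_j$-derivative is $\langle y_j,v_j\rangle\,\partial_{a_j}$. So the polynomial field $Z$ vanishes on an open set, and $Z=0$.

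Hence $\iota_*Y=Y$. By (8), $\chi(Y)=0$, which contradicts Part 3. ∎

**Proof of Theorem 5.** (a) Since $f$ is linear in $a$,
$$X_i\Phi=\langle a,\nabla_af(x_i)\rangle+\langle\theta-\theta^*,\varphi_i\rangle=G_i-u_i.$$

(b) We have $X_i=(\xi_i,\varphi_i)$. A bracket of these fields of length at least two is the corresponding bracket of the $\xi_i$, with zero $\theta$-component.

For almost every $w_1$, Lemma 1 holds at $w_1$, and Assumption 1 holds on arbitrarily small neighborhoods of $w_1$. Fix such a point and such a neighborhood. Suppose that the leaf of $w_1$ carries a potential $\Phi$ for $u$. By (a) with $\theta^*=0$, the function
$$\Theta=\tfrac12\|a\|^2+\tfrac12\|\theta\|^2-\Phi$$
satisfies $X_i\Theta=u_i$ on the leaf. These derivatives are constant, so every field in $\mathcal L'$ annihilates $\Theta$ there.

Let $g\in\mathcal U^\perp$, which means $\sum_ig_i\varphi_i=0$. By Lemma 1,
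$$X_g(w_1)=\Big(\sum_ig_i\xi_i(w_1),\,0\Big)\in\mathcal L'(w_1).$$
Hence $\langle g,u\rangle=X_g\Theta(w_1)=0$. This holds for every $g\in\mathcal U^\perp$, so $u\in\mathcal U$.

Thus the leaf of $w_1$ carries no potential for any $u\notin\mathcal U$. Theorem 3, applied on the chosen neighborhood, gives the claim. ∎
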